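# Discretization of Convex Semi-Infinite Programming Problems with Immobile Indices: Orders of Convergence and Diophantine Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex Semi-Infinite Programming problems with finitely representable compact index sets and nonempty bounded sets of optimal solutions. The Slater condition may fail, but the immobile indices are assumed to satisfy the Mangasarian-Fromovitz condition and to have immobility orders at most one. We ask how fast the optimal value of a discretized problem converges when the zero and first order constraints generated by the immobile indices are added to it. For arbitrary grids, the sharp order is $1/3$. For lattice grids, the answer is arithmetical. Under nondegeneracy conditions, which include that the critical directions point into the index set, and a condition on the location of the other active indices, we express the exact order through the Diophantine exponents of the subspaces spanned by these directions. For polynomial data with algebraic coefficients, this order belongs to an explicit finite list. For one problem with two variables and integer coefficients, the order is $4/3$, and the error is $O(h^{4/3})$ if and only if $\sqrt[3]{2}$ has bounded partial quotients.

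**Keywords** Convex Programming · Semi-Infinite Programming (SIP) · immobile index · discretization · order of convergence · Diophantine approximation

**Mathematics Subject Classification** 90C25 · 90C34 · 11J13 · 11J87

## 1 Introduction

The simplest way to solve a problem of Semi-Infinite Programming (SIP) is to keep only the constraints indexed by a finite grid. Under a Constraint Qualification (CQ), the resulting error is well understood. For a grid of step $h$, the error in the optimal value is $O(h)$, and it is $O(h^2)$ if the boundary of the index set is treated appropriately; see Still [1], the survey [2], and [3] for copositive problems. These estimates involve no arithmetical properties of the data. Similarly, in grid search over a simplex, rationality of a minimizer turned out to be unnecessary for the second order estimate [4].

A feasible convex SIP problem with a compact index set violates the Slater condition when it has *immobile indices*, whose constraints are active at all feasible points. One can then appeal to Hölder error bounds. However, even for finite convex systems and for matrix inequalities, their exponents deteriorate exponentially with the degree of singularity [5–7].

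Kostyukova and Tchemisova [8,9] showed that the immobile indices generate hidden constraints of orders zero, one and two, and derived CQ-free optimality criteria from them. In [9, Sect. 6], they report that a discretized problem, whose solution was far from the optimum, became accurate once the first order hidden constraints were added. The second order constraints were not added. These form a continuum, and the finitely many *critical directions* needed in the optimality criterion depend on the unknown solution.

The aim of this paper is to find the order of convergence of this corrected scheme. To our knowledge, the question has not been considered before. We work under the two assumptions of [9], suppose that the optimal set is nonempty and bounded, and measure the error in the optimal value. We prove the following.

*a)* On any grid of mesh size $h$, the error is $O(h^{1/3})$, and this exponent cannot be improved.

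*b)* Suppose that the critical directions occur at one immobile index, which is nondegenerate (Definition 2.3), and that the other active indices are interior. On lattices passing through the immobile indices, the exact order is
$$\frac{2\omega+2}{2\omega+1}\ \text{ if the index is interior},\qquad \frac{2\omega+2}{3\omega+2}\ \text{ if it is a boundary index}.$$
Here $\omega\in[0,\infty]$ is the Diophantine exponent of the span of the critical directions. More precisely, each estimate in this scale is *equivalent* to a Diophantine inequality. Several critical indices and shifted lattices are also treated.

*c)* In the setting of *b)*, for polynomial data with algebraic coefficients, the order equals $2d/(2d-k)$ or $2d/(3d-k)$, where $k\le d$ are positive integers not exceeding the dimension of the index space.

Some of the ingredients are borrowed. The multipliers come from [9]. Lemma 3.1 is a version of the transference argument used to estimate filling times of linear flows on a torus (cf. [10]). Approximating a second order differential operator by positive combinations of lattice values is a classical problem for monotone difference schemes, where Diophantine approximation also appears [11,12]. Our contribution is the matching upper and lower estimates for the optimal value of an individual SIP problem.

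The paper is organized as follows. Section 2 states the problem and recalls the results we need. In Section 3, we study the second order constraints omitted by the scheme. The main theorems are proved in Section 4 and specialized in Section 5. Section 6 contains examples, Section 7 lists open questions, and Section 8 concludes.

## 2 Convex SIP Problem and its Corrected Discretization

Consider the problem
$$\text{(SIP)}:\qquad \min_{x\in\mathbb R^n}c(x)\quad\text{s.t.}\quad f(x,t)\le0\ \ \forall t\in T:=\{t\in\mathbb R^p: g_s(t)\le0,\ s\in S\}.$$
Here $S$ is finite, $T$ is compact, all functions are infinitely differentiable, and $c$ and $f(\cdot,t)$, $t\in T$, are convex. Let $X$ be the feasible set and $c^0$ the optimal value. The symbol $\nabla$ refers to differentiation w.r.t. $t$, and $\|\cdot\|$ is the Euclidean norm.

For $t\in T$, set
$$S_a(t):=\{s:g_s(t)=0\},\qquad L(t):=\{l:\nabla g_s(t)^Tl\le0,\ s\in S_a(t)\}.$$
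We call $t$ *interior* if $S_a(t)=\emptyset$, and a *boundary* index otherwise. A vector $l$ is *inward* at $t$ if $\nabla g_s(t)^Tl<0$ for all $s\in S_a(t)$. The Mangasarian-Fromovitz CQ (MFCQ) holds at $t$ if an inward vector exists. In this case, the inward vectors form the interior of $L(t)$. Following [9], define
$$F_1(x,t,l):=\nabla f(x,t)^Tl,$$
$$F_2(x,t,l):=l^T\nabla^2f(x,t)l+\sup_d\{\nabla f(x,t)^Td:\ \nabla g_s(t)^Td\le-l^T\nabla^2g_s(t)l,\ s\in S_a(t)\}.\tag{1}$$

**Definition 2.1** An index $t\in T$ is immobile if $f(x,t)=0$ for all $x\in X$. The set of immobile indices is denoted by $T^*$.

The following assumptions are in force throughout the paper.

**Assumption 1.** *(MFCQ) holds at every $t\in T^*$.*

**Assumption 2.** *The immobility orders do not exceed one. That is, if $t\in T^*$, $l\in L(t)\setminus\{0\}$ and $F_1(\cdot,t,l)$ vanishes on $X$, then $F_2(x,t,l)<0$ for some $x\in X$.*

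**Assumption 3.** *The set of optimal solutions is nonempty and bounded.*

We recall some consequences of Assumptions 1 and 2 from [8] and [9, Sect. 2]. The set $T^*=\{t_j^*,\ j\in J_*\}$ is finite. Write $L(j)$, $F_{1j}(x,l)$, $F_{2j}(x,l)$ for the objects above at $t_j^*$, and put $H_j(x):=\nabla^2f(x,t_j^*)$,
$$C_0(j):=\{l\in L(j):F_{1j}(x,l)=0\ \ \forall x\in X\},$$
$$\bar Q:=\{x:\ f(x,t_j^*)=0,\ \ F_{1j}(x,\cdot)=0\text{ on }C_0(j),\ \ F_{1j}(x,\cdot)\le0\text{ on }L(j),\ \ j\in J_*\}.$$
Both cones are polyhedral, so $\bar Q$ is described by finitely many constraints.

**Property 2.1** The set $\bar Q\supset X$ is convex. For $l\in C_0(j)$, the function $F_{2j}(\cdot,l)$ is finite and convex on $\bar Q$, and nonpositive on $X$.

**Property 2.2** There is $\tilde x\in X$ such that $f(\tilde x,\cdot)<0$ on $T\setminus T^*$ and, for all $j\in J_*$, $F_{1j}(\tilde x,\cdot)<0$ on $L(j)\setminus C_0(j)$ and $F_{2j}(\tilde x,\cdot)<0$ on $C_0(j)\setminus\{0\}$.

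By linear programming duality in (1), Property 2.2 gives the standard second order sufficient condition for $t_j^*$ to maximize $f(\tilde x,\cdot)$ on $T$. Hence (see [13]), for some $a_0>0$,
$$f(\tilde x,t)\le-a_0\|t-t_j^*\|^2\quad\text{for all }t\in T\text{ near }t_j^*.\tag{2}$$

**Theorem 2.1** [9, Theorem 4.2] *Under Assumptions 1 and 2, an optimal solution of* (SIP) *minimizes $c$ on $\bar Q$ subject to some finite collection of constraints $f(x,t_i)\le0$ with $t_i\in T\setminus T^*$, and $F_{2j}(x,l)\le0$ with $l\in C_0(j)$.*

**Definition 2.2** A *multiplier* is a finite collection of numbers $\nu_i>0$ and distinct indices $t_i\in T\setminus T^*$, $i\in J_a$, and of nonzero vectors $l_k(j)\in C_0(j)$, $k=1,\dots,m(j)$, $j\in J_*$, such that
$$c(x)+\Phi(x)\ge c^0\ \ \forall x\in\bar Q,\qquad \Phi(x):=\sum_{i\in J_a}\nu_if(x,t_i)+\sum_{j\in J_*}\sum_{k=1}^{m(j)}F_{2j}(x,l_k(j)).\tag{3}$$

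Every term of $\Phi$ is nonpositive on $X$, and therefore vanishes at every optimal solution.

**Lemma 2.1** *Any solvable problem satisfying Assumptions 1 and 2 has a multiplier.*

*Proof.* The finite problem in Theorem 2.1 is convex on $\bar Q$ and has the Slater point $\tilde x$, so it has Lagrange multipliers. Discard the terms that vanish identically. Since $F_{2j}(x,\lambda l)=\lambda^2F_{2j}(x,l)$ for $\lambda>0$, the coefficients of the second order terms can be absorbed in the vectors $l$. □

Fix a multiplier. We call its vectors *critical directions*, and we call $t_j^*$ *critical* if $j\in J_c:=\{j\in J_*:m(j)\ge1\}$. For $j\in J_c$, put
$$K_j:=\operatorname{span}\{l_1(j),\dots,l_{m(j)}(j)\},\qquad \kappa_j:=\begin{cases}2,&t_j^*\text{ is interior},\\1,&\text{otherwise}.\end{cases}$$
Set $\sigma:=2$ if all $t_i$, $i\in J_a$, are interior (in particular, if $J_a=\emptyset$), and $\sigma:=1$ otherwise.

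Given a finite set $G\subset T$, consider the *corrected discretized problem*
$$\text{(D}(G)):\qquad\min c(x)\quad\text{s.t.}\quad x\in X_G:=\{x\in\bar Q:\ f(x,t)\le0\ \ \forall t\in G\}.$$
This is the scheme tested in [9, Sect. 6]. Its error is $e(G):=c^0-\inf_{X_G}c\ge0$. The mesh size of $G$ is $\rho(G):=\max_{t\in T}\operatorname{dist}(t,G)$.

**Lemma 2.2** *There is a closed ball $B$ such that, for sufficiently small $\rho(G)$, all $x\in X_G$ with $c(x)\le c^0$ lie in $B$. Consequently,*
$$e(G)\le\sup\{\Phi(x):x\in X_G\cap B\}.\tag{4}$$

*Proof.* Let the interior of $B$ contain the optimal set. The set $\{x\in X_G:c(x)\le c^0\}$ is convex and contains the optimal set, so it meets $\partial B$ unless it lies in $B$. If it met $\partial B$ for a sequence of grids with $\rho(G)\to0$, a limit point would be an optimal solution on $\partial B$, which is impossible. Now (4) follows from (3). □

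The next conditions are needed only for the lower estimates.

**Definition 2.3** A critical index $t_j^*$ is *nondegenerate* if all $l_k(j)$ are inward and the following hold.

(N1) For some optimal $x^0$ and $a>0$, and all small $\tau$ with $t_j^*+\tau\in T$,
$$f(x^0,t_j^*+\tau)\le-a\big(\operatorname{dist}(\tau,K_j)^2+\|\tau\|^{2+\kappa_j}\big).$$

(N2) In every multiplier, the vectors attached to $t_j^*$ span $K_j$.

Condition (N1) requires decrease of the lowest order compatible with a singular Hessian: cubic at a boundary index and quartic at an interior one. Condition (N2) is a form of strict complementarity, as the next lemma shows.

**Lemma 2.3** *Let $j\in J_c$ and let all $l_k(j)$ be inward. Then $\nabla f(x,t_j^*)=0$ and $F_{2j}(x,l)=l^TH_j(x)l$ for $x\in\bar Q$. Moreover, $K_j\subset\ker H_j(x)$ for every optimal $x$. Under* (N1), *$H_j(x^0)$ is negative semidefinite with kernel $K_j$.*

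*Proof.* For $x\in\bar Q$, the linear function $F_{1j}(x,\cdot)$ is nonpositive on $L(j)$ and vanishes at an interior point. Hence it is zero, which gives the first assertion.

If $l$ is inward, then $t_j^*+rl\in T$ for small $r>0$. Thus, for optimal $x$, the form $l^TH_j(x)l$ is nonpositive on $\operatorname{int}L(j)$. It vanishes at each $l_k(j)$, so $H_j(x)l_k(j)=0$.

Under (N1), the same rays give $l^TH_j(x^0)l\le-2a\operatorname{dist}(l,K_j)^2$ for inward $l$. Substituting $l=l_1(j)+\varepsilon y$ with small $\varepsilon$ extends this inequality to all $y\in\mathbb R^p$. □

Fix a small $\delta>0$ and a large $A>0$. In particular, the closed $\delta$-balls around the indices $t_j^*$ and $t_i$ are to be disjoint, and those with interior centers are to lie in $T$.

**Definition 2.4** A finite set $G\subset T$ is an *$h$-grid* if $\rho(G)\le Ah$ and, in the $\delta$-ball around each $t_j^*$ and each interior $t_i$, it coincides with the intersection of $T$ and some translate of $h\mathbb Z^p$. It is *anchored* if the translate used near each $t_j^*$ is $t_j^*+h\mathbb Z^p$.

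Near an index satisfying (MFCQ), every point of $T$ is within $O(h)$ of a ball of radius $\sqrt p\,h$ contained in $T$, as one sees by moving along an inward vector. Hence, for small $h$, any choice of translates can be completed to an $h$-grid by adding points outside the $\delta$-balls. If (MFCQ) holds on all of $T$, every set $T\cap(y+h\mathbb Z^p)$ with small $h$ is an $h$-grid.

Let $P_K$ denote the orthogonal projection onto a nonzero subspace $K\subset\mathbb R^p$.

**Definition 2.5** The subspace $K$ has *type* $w\in[0,\infty[$ if, for some $b>0$,
$$\|P_Ku\|\ge b\|u\|^{-w}\tag{5}$$
for all $u\in\mathbb Z^p$ with $P_Ku\ne0$. It has *strong type* $w$ if (5) holds for all $u\in\mathbb Z^p\setminus\{0\}$. By convention, every subspace has type and strong type $\infty$. The infima of the types and of the strong types are denoted by $\omega(K)$ and $\omega_*(K)$.

Thus $\omega_*(K)=\infty$ if $K$ lies in a rational hyperplane, and $\omega_*(K)=\omega(K)$ otherwise. The *rational hull* of $K$ is the smallest rational subspace $V$ containing $K$. It satisfies
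$$P_Ku\neq0\quad\text{for all nonzero }u\in\mathbb Z^p\cap V,\tag{6}$$
since otherwise $K$ would lie in the smaller rational subspace $V\cap u^\perp$.

Finally, for $\kappa\in\{1,2\}$, define $\gamma_\kappa$ on $[0,\infty]$ by
$$\frac1{\gamma_\kappa(w)}=\frac1\kappa+\frac w{2w+2},\qquad\text{that is,}\qquad\gamma_2(w)=\frac{2w+2}{2w+1},\quad\gamma_1(w)=\frac{2w+2}{3w+2}.\tag{7}$$
The function $\gamma_2$ decreases from $2$ to $1$, and $\gamma_1$ from $1$ to $2/3$. Below, $h$ and $\rho(G)$ are sufficiently small, and $C$ denotes constants independent of $h$, $G$ and $x$.

## 3 The Omitted Second Order Constraints and their Properties

In view of (4), we have to estimate how much a point of $X_G$ can violate the constraints $F_{2j}(x,l)\le0$. We begin with arbitrary grids.

**Proposition 3.1** *For fixed $j\in J_*$ and $l\in C_0(j)$, we have $F_{2j}(x,l)\le C\rho(G)^{1/3}$ for all $x\in X_G\cap B$.*

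*Proof.* The polyhedron in (1) is nonempty by (MFCQ) and does not depend on $x$. Choose one point in each of its minimal faces. For every $x\in\bar Q$, the supremum in (1) is attained at one of these finitely many points $d$.

Let $\bar l$ be inward at $t_j^*$, and put $t(r):=t_j^*+rl+\frac12r^2d+Mr^3\bar l$. For $s\in S_a(t_j^*)$,
$$g_s(t(r))\le r^3\big(M\nabla g_s(t_j^*)^T\bar l+C\big)+O(r^4),$$
where $C$ does not depend on $M$. Fixing a large $M$, we get $t(r)\in T$ for all small $r>0$.

For $x\in X_G\cap B$, Lipschitz continuity gives $f(x,\cdot)\le C\rho(G)$ on $T$. Since $f(x,t_j^*)=F_{1j}(x,l)=0$, for the maximizing $d$ we obtain
$$\tfrac12r^2F_{2j}(x,l)-Cr^3\le f(x,t(r))\le C\rho(G).$$
It remains to take $r=\rho(G)^{1/3}$. □

For lattice grids, we look for grid points in a thin ellipsoid stretched along the critical subspace. Given $K$ and $\kappa$, put
$$D_r:=rP_K+r^{1+\kappa/2}(I-P_K),\qquad0<r\le1.$$
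We use Khinchin's flatness theorem (see [14]): *if a convex body in a Euclidean space of dimension at most $p$ contains no point of a full rank lattice, then some nonzero vector of the dual lattice, viewed as a linear function, varies on the body by at most a constant $C_p$.*

**Lemma 3.1** *Let $V\supset K$ be a rational subspace, $\Lambda:=\mathbb Z^p\cap V$, $w\in[0,\infty]$ and $\gamma:=\gamma_\kappa(w)$. If $w<\infty$, suppose that* (5) *holds on $\Lambda\setminus\{0\}$. Then for each $\eta>0$ there is $M$ such that, for $r=Mh^{\gamma/\kappa}$, every translate in $V$ of the ellipsoid $D_r\{\xi\in V:\|\xi\|\le\eta\}$ meets $h\Lambda$.*

*Proof.* Let $\Lambda^*\subset V$ be the dual lattice. The Gram matrix of a basis of $\Lambda$ is integral, so $N\Lambda^*\subset\Lambda$ for some positive integer $N$. Hence, for $w<\infty$, inequality (5) holds on $\Lambda^*\setminus\{0\}$ with another constant. For $u\in\Lambda^*\setminus\{0\}$,
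$$\|D_ru\|\ge\max\{r\|P_Ku\|,\ r^{1+\kappa/2}\|u\|\}\ge b'r^{1+\kappa w/(2w+2)}=b'r^{\kappa/\gamma}$$
with some $b'>0$. For $w<\infty$, the second inequality follows by taking the geometric mean with weights $1/(w+1)$ and $w/(w+1)$. For $w=\infty$, it holds because $\|u\|$ is bounded away from zero.

The dual vectors of $h\Lambda$ are the vectors $u/h$. Each nonzero one varies on the ellipsoid by $2\eta\|D_ru\|/h\ge2\eta b'M^{\kappa/\gamma}$, which exceeds $C_p$ for large $M$. □

Let $l_1,\dots,l_m$ span $K\subset V$, and write $\xi\in V$ as $y+z$ with $y\in K$, $z\in V\cap K^\perp$. Denote by $\mathcal P$ the space of polynomials
$$\varphi(\xi)=y^TA_1y+y^TA_2z+R(y).$$
Here $A_1$ is a symmetric operator on $K$, and $A_2:V\cap K^\perp\to K$ is linear. The term $R$ is a cubic form on $K$ if $\kappa=2$, and $R=0$ if $\kappa=1$. Put $\ell(\varphi):=\sum_kl_k^TA_1l_k$.

Let $\Omega$ be the union of the closed balls in $V$ of a radius $\delta_0>0$, centered at the points $l_k$ if $\kappa=1$, and at the points $\pm l_k$ if $\kappa=2$.

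**Lemma 3.2** *There are $\eta\in\,]0,\delta_0]$ and $C$ with the following property. If $\varphi\in\mathcal P$, $\varepsilon\ge0$, and each point of $\Omega$ is within distance $\eta$ of a point of $V$ where $\varphi\le\varepsilon$, then $\ell(\varphi)\le C\varepsilon$.*

*Proof.* We first show that $\ell(\varphi)\ge0$ and $\varphi\le0$ on $\Omega$ imply $\varphi=0$. The number $\ell(\varphi)$ equals $\sum_k\varphi(l_k)$ if $\kappa=1$, and $\frac12\sum_k(\varphi(l_k)+\varphi(-l_k))$ if $\kappa=2$. Hence $\varphi$ vanishes at all the centers, which are therefore local maximizers.

Differentiation in $z$ gives $A_2^Tl_k=0$. Differentiation in $y$ gives $A_1l_k=0$; for $\kappa=2$, subtract the equalities $\pm2A_1l_k+\operatorname{grad}R(l_k)=0$. As the $l_k$ span $K$, we get $A_1=0$ and $A_2=0$. If $\kappa=2$, the odd polynomial $R$ is then nonpositive on a nonempty symmetric open set, so $R=0$.

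Fix a norm on $\mathcal P$. By compactness, there is $\beta>0$ such that $\max_\Omega\varphi\ge2\beta\|\varphi\|$ whenever $\ell(\varphi)\ge0$. Choose $\eta$ so that $|\varphi(\xi)-\varphi(\xi')|\le\beta\|\varphi\|$ for all $\varphi\in\mathcal P$, $\xi\in\Omega$ and $\|\xi'-\xi\|\le\eta$. Under the hypothesis of the lemma, either $\ell(\varphi)<0$ or $\beta\|\varphi\|\le\varepsilon$. In both cases $\ell(\varphi)\le C\varepsilon$. □

**Proposition 3.2** *Let $j\in J_c$ and let all $l_k(j)$ be inward. Suppose that $K_j$ has type $w$ and $G$ is an anchored $h$-grid, or that $K_j$ has strong type $w$ and $G$ is any $h$-grid. Then*
$$\sum_{k=1}^{m(j)}F_{2j}(x,l_k(j))\le Ch^{\gamma_{\kappa_j}(w)}\qquad\forall x\in X_G\cap B.$$

*Proof.* Place the origin at $t_j^*$ and omit $j$. In the first case, let $V$ be the rational hull of $K$. In the second case, let $V=\mathbb R^p$. In view of (6), Lemma 3.1 applies in both cases. Choose $\delta_0$ so that the closed $2\delta_0$-balls around the $l_k$ consist of inward vectors. Take $\eta$ from Lemma 3.2 and $r$ from Lemma 3.1.

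Each point of $\Omega$ is within distance $\eta$ of a point $\xi=y+z\in V$ such that $D_r\xi$ lies in the translate of $h\mathbb Z^p$ defining $G$ near the origin. We claim that $D_r\xi\in T$ for small $h$, so that $D_r\xi\in G$. This is clear if $\kappa=2$. If $\kappa=1$, then $\|y-l_k\|\le2\delta_0$ for some $k$, and uniformly in $\xi$,
$$g_s(D_r\xi)=r\nabla g_s(0)^Ty+O(r^{3/2})<0,\qquad s\in S_a(0).$$

Let $x\in X_G\cap B$. By Lemma 2.3, $f(x,\cdot)$ and its gradient vanish at the origin. Taylor's formula gives, uniformly in $x$ and bounded $\xi$,
$$2r^{-2}f(x,D_r\xi)=\varphi(\xi)+O(r^\kappa),\qquad\varphi(\xi):=y^TH(x)y+2r^{\kappa/2}y^TH(x)z+R(y).$$
Here $R(y)=\frac r3\nabla^3f(x,0)[y,y,y]$ if $\kappa=2$, and $R=0$ if $\kappa=1$. Thus $\varphi\in\mathcal P$, and $\varphi\le Cr^\kappa$ at all the points $\xi$ found above. By Lemmas 2.3 and 3.2,
$$\sum_kF_2(x,l_k)=\ell(\varphi)\le Cr^\kappa=CM^\kappa h^{\gamma_\kappa(w)}.\qquad\square$$

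Conversely, if a grid avoids a thin region near $K_j$, then the optimal value must drop.

**Proposition 3.3** *Let $t_j^*=0$ be a nondegenerate critical index, $K=K_j$ and $\kappa=\kappa_j$. There are $\beta>0$ and a ball $U$ around $0$, of radius at most $\delta$, with the following property. If a finite set $G\subset T$, a unit vector $v\in K$ and a number $\vartheta\in\,]0,1]$ satisfy*
$$\operatorname{dist}(t,K)^2+\|t\|^{2+\kappa}\ge\vartheta\,(v^Tt)^2\qquad\forall t\in G\cap U,\tag{8}$$
*then $e(G)\ge\beta\vartheta$.*

*Proof.* Choose $U$ so that (2) and (N1) hold on $T\cap U$. Then $U$ contains no other immobile index. Let $\chi:\mathbb R^p\to[0,1]$ be smooth, supported in $U$, and equal to one near $0$. We have
$$f(\tilde x,t)\le-a_0\chi(t)\|t\|^2\qquad\forall t\in T.\tag{9}$$
For a unit vector $v\in K$, consider the convex SIP problem
$$\text{(P}(v)):\qquad\min_{(x,\varepsilon)\in\mathbb R^{n+1}}c(x)\quad\text{s.t.}\quad f(x,t)-\varepsilon\chi(t)(v^Tt)^2\le0\ \ \forall t\in T.$$

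*Step 1. If $(x,\varepsilon)$ is feasible in* (P($v$)), *then $x\in\bar Q$.* By (9) and convexity, $x_\lambda:=(1-\lambda)\tilde x+\lambda x$ belongs to $X$ for a small $\lambda>0$. For $i\in J_*$, we get
$$0=f(x_\lambda,t_i^*)\le\lambda f(x,t_i^*)\le0,$$
so $f(x,t_i^*)=0$. Hence both functions
$$f(x,t)-\varepsilon\chi(t)(v^Tt)^2,\qquad f(x_\lambda,t)-(1-\lambda)f(\tilde x,t)-\lambda f(x,t)$$
are nonpositive on $T$ and vanish at $t_i^*$. By (MFCQ), their derivatives at $t_i^*$ along $L(i)$ are nonpositive. The first function gives $F_{1i}(x,\cdot)\le0$ on $L(i)$, and the second gives $F_{1i}(x,\cdot)\ge0$ on $C_0(i)$. Thus $x\in\bar Q$.

*Step 2. Problem* (P($v$)) *has a feasible point with $c(x)<c^0$.* Its feasible set contains $X\times\{0\}$ and is contained in $\bar Q\times\mathbb R$. The added term and its gradient vanish on $T^*$. Therefore (P($v$)) has the same immobile indices and the same cones $C_0(i)$ as (SIP), and the role of $\bar Q$ is played by $\bar Q\times\mathbb R$. It satisfies Assumption 1, and the point $(\tilde x,0)$ shows that it satisfies Assumption 2.

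If the claim fails, then $(x^0,0)$ is optimal in (P($v$)). Lemma 2.1 provides a multiplier $\nu_i',t_i',l_k'(\cdot)$ for this problem. With $\Phi'$ formed from these data as in (3), we have
$$c(x)+\Phi'(x)-\varepsilon\Big[\sum_i\nu_i'\chi(t_i')(v^Tt_i')^2+2\sum_k(v^Tl_k'(j))^2\Big]\ge c^0\qquad\forall x\in\bar Q,\ \varepsilon\in\mathbb R.$$
The bracket must vanish. We obtain a multiplier of (SIP) whose vectors at $t_j^*$ are all orthogonal to $v$, contrary to (N2).

*Step 3. Uniformity in $v$.* Take $(x,\varepsilon)$ from Step 2. Necessarily $\varepsilon>0$. For a small $\lambda>0$, the point $x':=(1-\lambda)x+\lambda\tilde x\in\bar Q$ satisfies $c(x')<c^0$ and, by (9),
$$f(x',t)\le\chi(t)\big(\varepsilon(v^Tt)^2-\lambda a_0\|t\|^2\big)\le\varepsilon\chi(t)(v'^Tt)^2\qquad\forall t\in T$$
for all unit vectors $v'$ close to $v$. The unit sphere of $K$ is compact. Hence there are $E,\beta_0>0$ such that, for every unit $v\in K$, some $x_v\in\bar Q$ satisfies
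$$c(x_v)\le c^0-\beta_0,\qquad f(x_v,t)\le E\chi(t)(v^Tt)^2\quad\forall t\in T.$$

*Step 4.* Assume (8). Put $\lambda:=a\vartheta/(a+E)$ and $\bar x:=(1-\lambda)x^0+\lambda x_v\in\bar Q$. On $T\setminus U$ we have $f(\bar x,t)\le0$. On $G\cap U$, (N1) and (8) give
$$f(\bar x,t)\le\big(\lambda E-(1-\lambda)a\vartheta\big)(v^Tt)^2\le0.$$
Thus $\bar x\in X_G$ and $c(\bar x)\le c^0-\lambda\beta_0$. The proposition holds with $\beta:=a\beta_0/(a+E)$. □

## 4 Orders of Convergence of the Corrected Discretization

### 4.1 Upper Estimates

**Theorem 4.1** [Arbitrary grids] *Under Assumptions 1–3, $e(G)\le C\rho(G)^{1/3}$ for all finite $G\subset T$ of sufficiently small mesh size.*

*Proof.* For $x\in X_G\cap B$, we have $f(x,t_i)\le C\rho(G)$. Apply (4) and Proposition 3.1. □

Example 6.1 shows that the exponent $1/3$ is sharp, and that no exponent common to all problems exists without the correction $x\in\bar Q$.

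**Theorem 4.2** [Lattice grids] *Let Assumptions 1–3 hold, and let all critical directions be inward. If $K_j$ has type $w_j\in[0,\infty]$ for each $j\in J_c$, then every anchored $h$-grid with small $h$ satisfies*
$$e(G)\le C\Big(h^\sigma+\sum_{j\in J_c}h^{\gamma_{\kappa_j}(w_j)}\Big).$$
*If the $w_j$ are strong types, the estimate holds for all $h$-grids.*

*Proof.* Let $x\in X_G\cap B$. We always have $f(x,t_i)\le Ch$. If $t_i$ is interior, it is a convex combination of the vertices of a lattice cube, which belong to $G$. Averaging the Taylor expansions at $t_i$ over these vertices cancels the linear term and gives $f(x,t_i)\le Ch^2$. Apply (4) and Proposition 3.2. □

### 4.2 Necessity of the Diophantine Conditions

**Theorem 4.3** *Let Assumptions 1–3 hold, let $t_j^*$ be a nondegenerate critical index, and let $0\le w<\infty$. Write $K=K_j$, $\kappa=\kappa_j$ and $\gamma=\gamma_\kappa(w)$.*

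(i) *There is $\beta>0$ such that $e(G)\ge\beta h^\kappa$ for every anchored $h$-grid with small $h$.*

(ii) *If, for every small $h$, some anchored $h$-grid satisfies $e(G)\le Ch^\gamma$, then $K$ has type $w$.*

(iii) *If, for every small $h$, all $h$-grids satisfy $e(G)\le Ch^\gamma$, then $K$ has strong type $w$.*

*Proof.* Place the origin at $t_j^*$.

(i) Each nonzero $t\in h\mathbb Z^p$ has $\|t\|\ge h$. Hence (8) holds with $\vartheta=h^\kappa$, and Proposition 3.3 applies.

(ii) Let $u\in\mathbb Z^p$ and $\zeta:=\|P_Ku\|>0$. Since $\|u\|\ge1$, it suffices to prove (5) when $\zeta$ is small. Put
$$v:=P_Ku/\zeta,\qquad\theta:=\zeta/\|u\|,\qquad h:=2\zeta\theta^{2/\kappa}.$$
The numbers $\theta$ and $h$ are small together with $\zeta$. We claim that every $t\in h\mathbb Z^p$ satisfies
$$\operatorname{dist}(t,K)\ge\theta|v^Tt|\qquad\text{or}\qquad\|t\|\ge\theta^{2/\kappa}.$$
Suppose that both inequalities fail. Then
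$$|u^Tt-\zeta v^Tt|=|u^T(I-P_K)t|\le\|u\|\operatorname{dist}(t,K)<\zeta|v^Tt|.$$
It follows that $0<|u^Tt|<2\zeta\|t\|<h$, which is impossible because $u^Tt\in h\mathbb Z$.

By the claim, (8) holds with $\vartheta=\theta^2$ for every anchored $h$-grid. Proposition 3.3 and the hypothesis give
$$\beta\theta^2\le C\big(2\zeta\theta^{2/\kappa}\big)^\gamma.$$
By (7), $2/\gamma-2/\kappa=w/(w+1)$. Therefore $\theta^w\le C\zeta^{w+1}$, with $C$ independent of $u$. Substituting $\theta=\zeta/\|u\|$ gives $\zeta\ge C^{-1}\|u\|^{-w}$.

(iii) By (ii), it remains to exclude a nonzero $u\in\mathbb Z^p$ with $P_Ku=0$. Given such a vector, use the translate $hu/(2\|u\|^2)+h\mathbb Z^p$ near the origin. Its points satisfy $|u^Tt|\ge h/2$, and hence $\operatorname{dist}(t,K)\ge h/(2\|u\|)$. A sum of two nonnegative numbers is at least any weighted geometric mean of them, so
$$\operatorname{dist}(t,K)^2+\|t\|^{2+\kappa}\ge\Big(\frac h{2\|u\|}\Big)^{2\kappa/(2+\kappa)}\|t\|^2.$$
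Since $2\kappa/(2+\kappa)=\gamma_\kappa(\infty)$, Proposition 3.3 gives $e(G)\ge C^{-1}h^{\gamma_\kappa(\infty)}$. This contradicts the hypothesis, because $\gamma>\gamma_\kappa(\infty)$. □

The *order* of a positive function $e(h)$ is $\liminf_{h\downarrow0}\log e(h)/\log h$. Equivalently, it is the supremum of the numbers $\gamma$ with $e(h)=O(h^\gamma)$.

**Theorem 4.4** [Exact order] *Let Assumptions 1–3 hold, let $J_c\ne\emptyset$, and let all critical indices be nondegenerate. Suppose that all $t_i$, $i\in J_a$, are interior, or that some critical index is a boundary index. Then, for every family $(G_h)$ of anchored $h$-grids defined for all small $h$, the order of $e(G_h)$ equals*
$$\min_{j\in J_c}\gamma_{\kappa_j}\big(\omega(K_j)\big).\tag{10}$$
*If, in addition, $J_c=\{j\}$, then for each $w\in[0,\infty[$,*
$$e(G_h)=O\big(h^{\gamma_{\kappa_j}(w)}\big)\iff K_j\text{ has type }w.\tag{11}$$
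*Both assertions hold for the supremum of $e(G)$ over all $h$-grids, with $\omega_*$ in place of $\omega$ and strong type in place of type.*

*Proof.* Let the minimum $\gamma^*$ in (10) be attained at $j$. The hypothesis gives $\sigma\ge\min_{i\in J_c}\kappa_i\ge\gamma^*$. By Theorem 4.2, the order is at least $\gamma^*$.

Suppose that it is greater. By Theorem 4.3(i), it is at most $\kappa_j=\gamma_{\kappa_j}(0)$, so $\omega(K_j)>0$. By continuity, there is a finite $w<\omega(K_j)$ such that $\gamma_{\kappa_j}(w)$ is still less than the order. Then Theorem 4.3(ii) shows that $K_j$ has type $w$, a contradiction.

If $J_c=\{j\}$, then $\sigma\ge\kappa_j\ge\gamma_{\kappa_j}(w)$, and (11) follows from Theorems 4.2 and 4.3(ii). For the supremum over all $h$-grids, use Theorem 4.3(iii) instead of (ii). □

## 5 Special Cases

**Case 1. There are no critical directions**

If $J_c=\emptyset$, Theorem 4.2 gives the classical estimate $O(h^\sigma)$. This covers the problems satisfying the Slater condition. It also covers those for which some optimal $x^0$ satisfies $F_{2j}(x^0,l)<0$ on $C_0(j)\setminus\{0\}$, $j\in J_*$, which is condition (53) of [9].

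**Case 2. The index set is a polyhedron with rational normals**

Here the critical directions need not be inward.

**Theorem 5.1** *Let Assumptions 1–3 hold, and let all $g_s$ be affine with rational gradients. Then $e(G)=O(h^{2/3})$ for anchored $h$-grids.*

*Proof.* Fix $l=l_k(j)$. Let $V$ be the common kernel of the forms $\nabla g_s^T$, $s\in S_a(t_j^*)$, that vanish at $l$. This subspace is rational, and $l$ is an interior point of $L(j)\cap V$ relative to $V$. Hence, for $x\in\bar Q$, the function $F_{1j}(x,\cdot)$ vanishes on $V$. Also, the supremum in (1) is zero.

The proof of Proposition 3.2 uses only indices in $t_j^*+V$. It therefore applies with this $V$, $K=\mathbb Rl$, $\kappa=1$ and $w=\infty$, and gives $F_{2j}(x,l)\le Ch^{2/3}$ on $X_G\cap B$. Now use (4). □

**Case 3. The data are polynomials with algebraic coefficients**

We use Schmidt's Subspace Theorem [15]: *if $L_1,\dots,L_d$ are independent linear forms in $d\ge2$ variables with algebraic coefficients, and $\varepsilon>0$, then the nonzero integer solutions of $|L_1(u)\cdots L_d(u)|\le\|u\|^{-\varepsilon}$ lie in finitely many proper rational subspaces.*

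**Theorem 5.2** *Under the hypotheses of Theorem 4.4, let $c$, $f$ and $g_s$ be polynomials with real algebraic coefficients. Then, for $j\in J_c$,*
$$\omega(K_j)=\max_W\frac{\dim W}{\dim P_{K_j}W}-1,\tag{12}$$
*where $W$ ranges over the nonzero rational subspaces of the rational hull of $K_j$. Consequently, the order* (10) *is one of the numbers*
$$\frac{2d}{2d-k},\qquad\frac{2d}{3d-k},\qquad 1\le k\le d\le p,\quad k,d\in\mathbb N.$$
*If $K_j=\mathbb Rl$, then $\omega(K_j)+1$ is the dimension over $\mathbb Q$ of the span of the coordinates of $l$.*

*Proof.* The optimal set and the finite set $T^*$ are defined by first order formulas with real algebraic coefficients. By Lemma 2.3, $K:=K_j$ is the intersection of $\ker H_j(x)$ over all optimal $x$. By the Tarski-Seidenberg principle, $t_j^*$ is algebraic and $K$ has a basis of algebraic vectors. Denote the right-hand side of (12) by $\omega_0$. Its denominators are nonzero by (6).

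Take $W$ as in the statement, and put $d:=\dim W$, $k:=\dim P_KW$. For large $N$, the subspace $W$ contains at least $C^{-1}N^d$ integer points of norm at most $N$. Their projections lie in a $k$-dimensional ball of radius $N$. By the pigeonhole principle and (6), the difference $u$ of two of them satisfies
$$\|u\|\le2N,\qquad0<\|P_Ku\|\le CN^{1-d/k}.$$
Letting $N\to\infty$, we obtain $\omega(K)\ge d/k-1$. Hence $\omega(K)\ge\omega_0\ge0$.

Now let $w>\omega_0$. Suppose that infinitely many integer vectors of the rational hull $V$ satisfy $\|P_Ku\|\le\|u\|^{-w}$. Choose a rational subspace $W\subset V$ of least dimension $d$ containing infinitely many of them. By (6), $d\ge2$.

Put $k:=\dim P_KW$. Among the scalar products with the algebraic basis vectors of $K$, choose $k$ forms that are independent on $W$. Complete them to $d$ independent forms using coordinates w.r.t. a basis of $\mathbb Z^p\cap W$. On our solutions, the product of these forms is at most $C\|u\|^{d-k-wk}$ in absolute value, and the exponent is negative. By the Subspace Theorem, infinitely many solutions lie in a proper rational subspace of $W$, a contradiction.

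Together with (6), this proves (5) for all nonzero $u\in\mathbb Z^p\cap V$. To extend it to any $u\in\mathbb Z^p$ with $P_Ku\ne0$, apply it to $N_0P_Vu$, where $N_0$ is a common denominator of the entries of the rational matrix $P_V$. Thus $K$ has type $w$, and (12) is proved. The remaining assertions follow from (12) and (7). □

**Case 4. A grid of second order constraints is added**

The dependence on arithmetic can be removed without knowing the critical directions. Suppose that they are inward, and let $h=1/N$ with $N\in\mathbb N$. For an $h$-grid $G$, add to (D($G$)) the $O(h^{1-p})$ constraints
$$F_{2j}(x,l)\le0,\qquad l\in C_0(j)\cap h\mathbb Z^p,\quad\|l\|_\infty=1,\quad j\in J_*.$$
All of them hold on $X$.

For $j\in J_c$, Lemma 2.3 shows that $C_0(j)=L(j)$ and that $F_{2j}(x,\cdot)$ is a quadratic form. The vector $l_k(j)/\|l_k(j)\|_\infty$ is a convex combination of the vertices of a lattice cell on the surface of $[-1,1]^p$, and these vertices are inward for small $h$. Averaging as in Theorem 4.2 gives $F_{2j}(x,l_k(j))\le Ch^2$ at the feasible points in $B$. By Lemma 2.2 and (3), the error of this enlarged problem is $O(h^\sigma)$.

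## 6 Examples

**Example 6.1** Let $T=[0,1]$, $c(x)=-x$ and $f(x,t)=x^{2m}t-t^2$, where $m\in\mathbb N$. Then $X=\bar Q=\{0\}$, $T^*=\{0\}$, and Assumptions 1–3 hold. Without the correction, the grid $T\cap h\mathbb Z$ gives the error $h^{1/(2m)}$. Thus the order of the usual discretization can be arbitrarily small.

Now let $T=[0,1]^2$, $t=(\tau_1,\tau_2)$, $c(x)=-x$ and
$$f(x,t)=x\tau_1^2-\tau_1^3-\tau_2.$$
Here $X=\,]-\infty,0]$, $T^*=\{0\}$, $C_0=\mathbb R_+\times\{0\}$ and $\bar Q=\mathbb R$. Assumptions 1–3 hold, with $\tilde x=-1$. On the grid $G=T\cap h(\mathbb Z\times(\mathbb Z+\frac12))$, the point $x=(h/2)^{1/3}$ is feasible, since
$$x\tau_1^2\le\max\{\tau_1^3,x^3\}\le\tau_1^3+\tau_2.$$
Hence $e(G)\ge(h/2)^{1/3}$. So Theorem 4.1 is sharp, and anchoring cannot be dropped in Theorem 5.1.

**Example 6.2** Let $T=\{t\in\mathbb R^2:\|t\|^2\le1\}$, $G_h=T\cap h\mathbb Z^2$, and
$$f(x,t)=2x_1\tau_1\tau_2-x_2\tau_1^2-\tau_2^2-\|t\|^4=-(\tau_2-x_1\tau_1)^2-(x_2-x_1^2)\tau_1^2-\|t\|^4.$$
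Then $X=\{x\in\mathbb R^2:x_2\ge x_1^2\}$ and $T^*=\{0\}$. Assumptions 1 and 2 hold, with $\tilde x=(0,1)$. Since $\bar Q=\mathbb R^2$, the corrected scheme coincides with the usual discretization.

Take $c(x)=x_2-2\alpha x_1$, where $\alpha\in\mathbb R$. The unique optimal solution is $x^0=(\alpha,\alpha^2)$, and
$$f(x^0,t)=-(1+\alpha^2)\operatorname{dist}(t,K)^2-\|t\|^4,\qquad K:=\mathbb R\,(1,\alpha).$$
Hence, in every multiplier, $J_a=\emptyset$ and all vectors lie in $K$. At least one vector is present, because $x^0$ does not minimize $c$ on $\mathbb R^2$. So the origin is a nondegenerate critical index.

Since $\|P_Ku\|$ is proportional to $|u_1+\alpha u_2|$, we have $\omega(K)=\mu-1$. Here $\mu$ is the irrationality exponent of $\alpha$, with $\mu=1$ for rational $\alpha$. By Theorem 4.4, the order of $e(G_h)$ is
$$\frac{2\mu}{2\mu-1}.$$
The values of $\mu$ form the set $\{1\}\cup[2,\infty]$ (see [16]). As $\alpha$ varies, the orders therefore fill exactly the set $[1,4/3]\cup\{2\}$. A rational $\alpha$ gives the best order, $2$, on anchored grids, but only the order $1$ for the worst shift of the lattice.

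For a boundary version, replace $T$ by the disc $(\tau_1-1)^2+\tau_2^2\le1$, and $\|t\|^4$ by $\tau_1^3$. The set $X$ is unchanged and $(1,\alpha)$ is inward. Condition (N1) holds because $\|t\|\le C(\tau_1+\operatorname{dist}(t,K))$ on $T$. The order becomes $2\mu/(3\mu-1)$.

**Example 6.3** Consider the problem with integer coefficients
$$\min\ x_2^2-8x_1\quad\text{s.t.}\quad2x_1\tau_1\tau_2-x_2\tau_1^2\le\tau_2^2+(\tau_1^2+\tau_2^2)^2\quad\text{whenever }\ \tau_1^2+\tau_2^2\le1,$$
with the grids $G_h=T\cap h\mathbb Z^2$. On $X$, the cost is at least $x_1^4-8x_1$, with equality only for $x_2=x_1^2$. So the unique optimal solution is $(\alpha,\alpha^2)$ with $\alpha=\sqrt[3]2$. Nondegeneracy is verified as in Example 6.2.

By Roth's theorem [17], irrational algebraic numbers have $\mu=2$. Hence the order of convergence is exactly $4/3$. Conversely, this value of the order implies Roth's theorem for $\sqrt[3]2$.

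By (11), $e(G_h)=O(h^{4/3})$ holds if and only if $\sqrt[3]2$ is badly approximable, that is, has bounded partial quotients. Boundedness of the partial quotients is a classical open question for every real algebraic number of degree at least three. See [18], where an equivalence of the same kind is obtained in group theory.

## 7 Perspectives

The exact order was obtained for nondegenerate critical indices of immobility order at most one. The following questions remain open.

*a)* For critical directions tangent to a curved boundary, we have only the estimate of Theorem 4.1. The exact order should also depend on how closely lattice points approach the boundary.

*b)* If (N1) or (N2) fails, Theorem 4.2 still applies to inward directions, but we have no matching lower estimate.

*c)* For higher immobility orders, the degeneration may follow a curve rather than a subspace, and Definition 2.5 would need a substitute.

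*d)* We have studied optimal values only. It would be useful to know the exact order of convergence of the solutions.

## 8 Conclusions

Under Assumptions 1–3, adding the zero and first order constraints of the immobile indices guarantees convergence of the discretized optimal values with order at least $1/3$, and this bound is sharp. On lattice grids, under the hypotheses of Theorem 4.4, the exact order is determined by the Diophantine exponents of the critical subspaces and by whether the critical indices are interior. When the critical directions are inward, a grid of second order constraints restores the classical estimates.
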